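# Embedding Edit Distance into Hamming Distance by a Short Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty, Goldenberg and Koucký gave a randomized one-pass map from $n$-bit strings to $3n$-bit strings with the following property. Under shared randomness, two strings at edit distance $k$ are sent to strings at Hamming distance between $k/2$ and $O(k^2)$ with probability at least $2/3$. The earlier proofs we know compare the embedding with a random walk on the line and then invoke a hitting-time estimate.

We give a proof without either step. A string is encoded by the positions of its leftmost occurrence as a subsequence of a shared random string. The lower bound is then immediate, and the upper bound is a two-case induction. We obtain both forms of the theorem: the non-uniform one with $O(\log n)$ random bits and, using Nisan's generator as in the original, the uniform one with $O(\log^2 n)$ random bits. In the non-uniform form the lower bound improves to $k$ and holds for every seed.

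## 1 Introduction

The *edit distance* $\Delta_e(x,y)$ of two binary strings is the least number of insertions, deletions and bit flips that turn one into the other. For strings of equal length, the *Hamming distance* $\Delta_H(x,y)$ counts the positions where they differ. Chakraborty, Goldenberg and Koucký [CGK15] showed that a randomized streaming map reduces the first distance to the second while at most squaring it, up to a constant factor. This yields protocols for document exchange and for sketching edit distance. The purpose of this paper is to give a simpler proof of their theorem.

### 1.1 Our Main Result

We prove the main theorem of [CGK15] in a slightly stronger form. All strings are binary, and logarithms are to base 2.

**Theorem 1.1.** *For every $n\ge1$ there are $\ell\le 2\log n+4$ and a function $F:\{0,1\}^n\times\{0,1\}^\ell\to\{0,1\}^{3n}$ such that for all $x,y\in\{0,1\}^n$, with $k=\Delta_e(x,y)$:*

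1. *For every seed $s\in\{0,1\}^\ell$ we have $\Delta_H(F(x,s),F(y,s))\ge k$.*
2. *For every integer $a\ge1$ and a uniformly random seed $s$,*
$$\Pr\big[\Delta_H(F(x,s),F(y,s))>a^2k^2\big]\le 9/a.$$

*In particular, $k\le\Delta_H(F(x,s),F(y,s))\le729k^2$ with probability at least $2/3$. The function $F$ is computable in non-uniform logarithmic space with one pass over $x$.*

Taking $a=\lfloor\sqrt c\rfloor$ for $c>144$ also recovers the trade-off of [CGK15]: the distance exceeds $ck^2$ with probability at most $12/\sqrt c$. The same analysis gives their uniform theorem.

**Theorem 1.2.** *There is a uniform algorithm computing a function $F':\{0,1\}^n\times\{0,1\}^\ell\to\{0,1\}^{3n}$, with $\ell=O(\log^2n)$, such that for all $x,y\in\{0,1\}^n$, with $k=\Delta_e(x,y)$,*
$$k\le\Delta_H(F'(x,s),F'(y,s))\le729k^2$$
*with probability at least $2/3$ over a uniformly random seed $s$. The algorithm makes one pass over $x$, has random access to $s$, and works in logarithmic space. On a RAM with words of $\Theta(\log n)$ bits it uses $O(1)$ words of working memory. Its time per output bit is $O(1)$ amortized and $O(\log n)$ in the worst case.*

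The embedding marks the leftmost occurrence of $x$ as a subsequence of a random string $r$. Positions marked for both $x$ and $y$ spell a common subsequence, which gives the lower bound. For the upper bound, we truncate the Hamming distance at $L^2$ and show that its expectation is at most $j(2L-j)$ whenever $x$ and $y$ are within $j\le L$ insertions and deletions of each other. This statement can be proved by looking at just the first bit of $r$.

### 1.2 Related Works

The original proof [CGK15] fixes an edit script and models the two runs of the embedding by a particle chasing a moving target. It passes to an adversarial game, finds the adversary's optimal strategy, and applies a hitting-time estimate for the lazy random walk. A related walk appears earlier in work of Saha [Sah14].

The simplest earlier proof we know is due to Jin, Nelson and Wu [JNW21, Appendix A]. They run the embedding on a third string, a longest common subsequence of $x$ and $y$, and apply the triangle inequality. They then track the pointer offset between consecutive insertions, compare the mismatches with the steps of a one-dimensional walk, and finish with a quoted fact about such walks.

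Kociumaka and Saha [KS20] analyze a sampled version of Saha's process, also through a hitting time. As we recall it, their analysis already measures progress by the distance between the unread suffixes. We use that measure too and claim no novelty for it.

Lemma 3.2 below replaces the comparison with a walk and the hitting-time estimate together. It needs no edit script, third run or stopping time, and it uses no result about random walks. The lower bound also becomes simpler, since it has no padding to correct for and, in Theorem 1.1, no failure event.

We borrow the following ingredients.

- Our map is a recoding of a variant suggested in [CGK15, Section 4], where the pointer advances when the input bit equals the random bit. We output whether the pointer advanced, rather than the input bit, and we stop matching when the input ends.
- The quadratic $j(2L-j)$ is the classical expected duration of the gambler's ruin game [Fel68], although we do not use this fact.
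- At least half of all $3n$-bit strings contain every $n$-bit string as a subsequence. This follows from Abraham, Brockman, Sapp and Godbole [ABSG09, Theorem 4.2], and we include a short proof.
- The seed is shortened as in [CGK15], by Newman's sampling argument [New91] or by Nisan's generator [Nis92].

## 2 Preliminaries

Let $d(x,y)$ be the edit distance when only insertions and deletions are allowed. Equivalently, $d(x,y)=|x|+|y|-2|z|$, where $z$ is a longest common subsequence of $x$ and $y$. A flip is a deletion followed by an insertion, so
$$\Delta_e(x,y)\le d(x,y)\le2\Delta_e(x,y).$$

Write $x^-$ for $x$ with its first bit removed, if it has one. We need the following part of the textbook recurrence for longest common subsequences.

**Observation 2.1.** *Let $x,y$ be nonempty with $d(x,y)\le j$.*

1. *We have $d(x^-,y^-)\le j$.*
2. *If $x_1\ne y_1$, then one of $d(x^-,y)$ and $d(x,y^-)$ is at most $j-1$, and the other is at most $j+1$.*

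*Proof.* Let $z$ be a longest common subsequence. Then $z^-$ is a subsequence of both $x^-$ and $y^-$, which gives Item 1 and the bound $j+1$. If $x_1\ne y_1$, then $z$ cannot begin with both bits. So $z$ is a subsequence of $x^-$ or of $y^-$, which gives the bound $j-1$. ∎

We also use Hoeffding's inequality [Hoe63]. The average of $M$ independent $\{0,1\}$-valued variables exceeds its mean by $\delta>0$ or more with probability at most $e^{-2\delta^2M}$, and the same bound holds for falling below the mean.

## 3 The Basic Embedding

The embedding is defined for strings $x$ and $r$ of arbitrary lengths.

**Algorithm 1: the function $f(x,r)$**

> For $t=1,\dots,|r|$:
>
> - if $x$ is nonempty and its first bit equals $r_t$, output $1$ and replace $x$ by $x^-$;
> - otherwise, output $0$.

For example, $f(101,\,011010)=010110$. Call $r\in\{0,1\}^{3n}$ *universal* if every string in $\{0,1\}^n$ is a subsequence of $r$.

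**Theorem 3.1.** *Let $x,y\in\{0,1\}^n$ and $k=\Delta_e(x,y)$. For $r\in\{0,1\}^{3n}$, put $H=\Delta_H(f(x,r),f(y,r))$.*

1. *If $x$ and $y$ are subsequences of $r$, then $H\ge k$.*
2. *A uniformly random $r$ is universal with probability at least $1/2$.*
3. *For a uniformly random $r$ and every integer $a\ge1$, we have $\Pr[H>a^2k^2]\le4/a$.*

*Proof of Property 1.* Fix an occurrence of $x$ in $r$. By induction on $i$, the algorithm matches $x_i$ no later than this occurrence does, so it matches all of $x$. Thus the set $S$ of positions of ones in $f(x,r)$ spells $x$ in $r$. The corresponding set $T$ for $y$ spells $y$. Deleting the bits at $S\setminus T$ from $x$ and inserting those at $T\setminus S$ produces $y$. Hence $k\le|S\setminus T|+|T\setminus S|=H$. ∎

*Proof of Property 2.* Extend $r$ to an infinite sequence of fair bits. Cut it into blocks, ending each block as soon as it contains both a 0 and a 1. If the first $n$ blocks fit in $r$, then $r$ is universal, since the $i$-th bit of any string can be taken from the $i$-th block.

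Every bit of a block other than the first ends that block with probability $1/2$, independently of the past. So the first $n$ blocks have total length $n+W$, where $W$ is the number of fair tosses needed to see $n$ heads. By symmetry, $2n$ tosses contain at least $n$ heads with probability at least $1/2$. Hence $\Pr[n+W\le3n]\ge1/2$. ∎

Property 3 follows from the next lemma, which is the core of the paper.

**Lemma 3.2.** *Let $L\ge1$ and $N\ge0$ be integers. Let $x,y$ be strings of any lengths, and let $j$ be an integer with $d(x,y)\le j\le L$. For a uniformly random $r\in\{0,1\}^N$, the distance $H=\Delta_H(f(x,r),f(y,r))$ satisfies*
$$\mathbb E\big[\min(H,L^2)\big]\le\varphi(j),\qquad\text{where }\ \varphi(j)=j(2L-j)=L^2-(L-j)^2.$$

*Proof.* Fix $L$ and use induction on $N$. The claim is trivial if $N=0$ or $j=L$. If one string is empty, then $H$ is at most the length of the other, so $H\le j\le\varphi(j)$.

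Otherwise, let $x',y'$ be what remains of $x,y$ after the step that reads $r_1$. Let $H'$ be the Hamming distance between the remaining outputs. Given $r_1$, these outputs are the embeddings of $x'$ and $y'$ under $N-1$ fresh random bits, so the induction hypothesis applies to $H'$.

- **Case $x_1=y_1$.** The first output bits agree, so $H=H'$. Either both strings lose their first bit or neither does, so $d(x',y')\le j$ by Observation 2.1. The hypothesis gives the bound $\varphi(j)$.

- **Case $x_1\ne y_1$.** The first output bits differ, so $\min(H,L^2)\le1+\min(H',L^2)$. The pair $(x',y')$ is $(x^-,y)$ or $(x,y^-)$, each with probability $1/2$. Since $1\le j<L$, Observation 2.1 and the hypothesis give
$$\mathbb E\big[\min(H,L^2)\big]\le1+\frac{\varphi(j-1)+\varphi(j+1)}2=\varphi(j).\qquad∎$$

*Proof of Property 3.* We may assume $k\ge1$ and $a\ge4$, as the claim is trivial otherwise. Apply Lemma 3.2 with $j=2k$ and $L=ak$. By Markov's inequality,
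$$\Pr[H\ge L^2]\le\frac{\varphi(j)}{L^2}\le\frac{2j}{L}=\frac4a.\qquad∎$$

## 4 Reducing the randomness

**Proof of Theorem 1.1.** Let $\ell=\lceil\log(6n^2)\rceil$. Form a table $(r^{(s)})_{s\in\{0,1\}^\ell}$ of independent, uniformly chosen *universal* strings, and put $F(x,s)=f(x,r^{(s)})$. Item 1 holds for every such table, by Property 1 of Theorem 3.1.

For Item 2 it suffices to consider $x\ne y$ and $a\le\sqrt{3n}$, because the outputs have length $3n$. Fix such a triple $(x,y,a)$, and call $r$ *bad* if $\Delta_H(f(x,r),f(y,r))>a^2k^2$. By Properties 2 and 3, a random universal string is bad with probability at most $8/a$. By Hoeffding's inequality, the fraction of bad entries in the table exceeds $8/a+1/\sqrt{3n}$ with probability at most
$$\exp\big(-2\cdot2^\ell/(3n)\big)\le e^{-4n}.$$
There are at most $4^n\sqrt{3n}<e^{4n}$ triples. So for some table, every triple has a bad fraction of at most $8/a+1/\sqrt{3n}\le9/a$. This proves Item 2, and $a=27$ gives the probability $2/3$.

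With this table as advice, Algorithm 1 stores only the seed, the counter $t$ and the current input bit. It reads $x$ once, from left to right. ∎

For the uniform version we use the same two tools as [CGK15]. The first is Nisan's generator. Its seed consists of a uniform $u\in\{0,1\}^w$ and functions $h_1,\dots,h_m:\{0,1\}^w\to\{0,1\}^w$, drawn independently from a pairwise independent family. It outputs $2^m$ blocks of $w$ bits. The block with binary index $b_m\cdots b_1$ is obtained from $u$ by applying, for $i=m,\dots,1$, those $h_i$ for which $b_i=1$.

**Theorem 4.1 ([Nis92]).** *There is an absolute constant $\gamma>0$ such that the following holds whenever $m\le\gamma w$. For every automaton with at most $2^{\gamma w}$ states that reads $2^m$ blocks once and in order, the acceptance probabilities on the generator's output and on uniform blocks differ by at most $2^{-\gamma w}$.*

The second tool is Dietzfelbinger's pairwise independent family [Die96]. Its functions are described by $O(w)$ bits and can be evaluated with $O(1)$ operations on words of $\Theta(w)$ bits.

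**Proof of Theorem 1.2.** For $n<24$, output $x0^{2n}$, which satisfies both bounds. For $n\ge24$, take $m=\lceil\log(3n)\rceil$ and $w=\Theta(\log n)$ with $2^{\gamma w}\ge(3n+1)^4$. Define $F'(x,s)=f(x,r)$, where $r$ consists of the first $3n$ bits that the generator produces from $s$. The seed has $O(mw)=O(\log^2n)$ bits.

Fix $x$ and $y$. Consider the event that Algorithm 1 matches both strings completely and that $H\le729k^2$. By Property 1, this event implies both desired bounds.

Suppose first that $r$ is uniform. Until a string is exhausted, each step matches one of its bits with probability $1/2$, independently of the past. By Hoeffding's inequality, it is left unfinished with probability at most $e^{-n/6}$. Together with Property 3, the event fails with probability at most $2e^{-n/6}+4/27\le5/27$.

An automaton can test the event by storing the step number, the two input positions and the number of mismatches. This takes at most $(3n+1)^4$ states. By Theorem 4.1, the failure probability under the generator is at most $5/27+(3n+1)^{-4}<1/3$.

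Finally, the algorithm keeps only the current block, the current input bit and $O(1)$ counters. Once every $w=\Theta(\log n)$ output bits, it computes the next block from the seed with at most $m=O(\log n)$ hash evaluations. This gives the stated time and space bounds. ∎
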